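\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{natbib}
\usepackage{booktabs}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Prob}{\mathrm{P}}

\begin{document}

\title{\bf When Is the Neighbourhood Bootstrap for Respondent-Driven Sampling Consistent?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Respondent-Driven Sampling (RDS), participants recruit one another along the ties of a social network, and the resulting dependence makes uncertainty hard to assess. \cite{Yau20} introduced the \textit{neighbourhood bootstrap} and stated that, for designs with many seeds, it is strongly consistent whenever the sample average obeys a central limit theorem. That statement is false, so it cannot be proved at full strength: we give a counterexample that meets all of its hypotheses. In its place we prove, under the same hypotheses, a necessary and sufficient condition for the same conclusion. The proof is short, and consists of one variance identity, the bounded differences inequality and the central limit theorem for bounded summands. For long recruitment chains below the critical threshold, we deduce that any persistent homophily makes the bootstrap variance too small.
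\end{abstract}

\section{Introduction}\label{sec:intro}

Respondent-Driven Sampling (RDS) is used to survey populations for which no sampling frame exists \citep{Hec97}. Investigators enrol a set of \textit{seeds}, who pass \textit{coupons} to their contacts, who do the same in turn over several \textit{waves}. Prevalence is then commonly estimated by weighting each participant inversely to their number of contacts \citep{Vol08}.

The variance of such estimates depends on the correlations along the recruitment trees. \cite{Goe09} studied this effect in a Markov model with two groups. \cite{Roh19} obtained an exact variance formula and located the threshold beyond which the design effect is unbounded, and \cite{Li17} proved central limit theorems below that threshold. Among resampling methods, the \textit{tree bootstrap} is due to \cite{Bar16}, and its consistency was studied by \cite{Gre20}. In recent simulations on real networks, \cite{Fel26} found the established variance estimators to be poorly calibrated, and drew attention to correlations between participants who are several recruitments apart.

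The work closest to ours is that of \cite{Yau20}, whose \textit{neighbourhood bootstrap} resamples recruiters and collects their recruits. Their Theorem~1 asserts that the bootstrap distribution of the sample average is strongly consistent as soon as that average is asymptotically normal. (All our references are to the arXiv text.) Their argument computes joint inclusion probabilities, expands the bootstrap variance into covariances, and verifies a Lindeberg condition tree by tree. We know of no other proof, and of no earlier counterexample.

In this paper, we show that the assertion is false as stated, and we give a short proof of its conclusion in exactly those cases where it is true. The plan, a conditional central limit theorem combined with a strong law for the bootstrap variance, is classical \citep{Bic81,Sin81} and is also the plan of \cite{Yau20}. The simplification comes from the choice of units. Given the data, the independent units are the single draws of a recruiter; these contribute bounded terms, so no inclusion probabilities are needed. Under the sampling design, the independent units are the trees; none of them has much influence on the bootstrap variance, which gives almost sure convergence at once. Section~\ref{sec:methods} sets out the model, Section~\ref{sec:boot} states the corrected theorem and its consequences, and Section~\ref{sec:example} constructs the counterexample. The results of Section~\ref{sec:boot} are proved in the Appendix.

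\section{Methods}\label{sec:methods}

\subsection{Sampling design and assumptions}\label{sec:assum}

The population is the node set of a connected undirected graph $G$ with $N$ nodes. Node $i$ has degree $d_i$ and attribute $z(i)\in\{0,1\}$. Recruitment follows an irreducible transition matrix $P$ that is reversible with respect to $\pi_i=d_i/\sum_j d_j$. The usual choice is the simple random walk on $G$; independent sampling corresponds to $P_{ij}=\pi_j$.

There are $s$ seeds, drawn independently from $\pi$. For $h\geq1$ waves, each participant $u$ of the latest wave, located at node $X_u$, makes $c$ recruitments independently from row $X_u$ of $P$. The number $c\geq2$ is fixed. The sample thus consists of $s$ independent and identically distributed trees, each with
$$
\ell=1+c+\dots+c^{h-1}\ \text{ recruiters}\qquad\text{and}\qquad r=1+c\ell\ \text{ participants},
$$
and its size is $n=sr$.

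As in \cite{Yau20}, $n$ tends to infinity along an increasing sequence, the population and the design may change with $n$, and
$$
r=o(\sqrt n).
$$
The samples of different sizes may have any joint distribution. Those authors also assume that $N-n\to\infty$, that the degrees are i.i.d., and that the population average converges and has variance asymptotic to $\sigma^2/N$ under an infinite population model, with $\sigma^2$ as in Theorem~\ref{theo:main} below. We work conditionally on the populations and do not need these further assumptions, but our counterexample will satisfy them.

\subsection{The sample average and its covariances}

Write $Z_u=z(X_u)$ and $\bar Z_n=n^{-1}\sum_u Z_u$. The target $\mu$ is the population average of $z$, or its limit. Every $X_u$ has law $\pi$, so $\E\bar Z_n=\mu_0=\sum_i\pi_iz(i)$. We put $\sigma_n^2=n\Var(\bar Z_n)$.

Let $f=z-\mu_0$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\pi)$. If two participants lie $i$ and $j$ waves below their last common ancestor, the covariance of their attributes is $\langle P^if,P^jf\rangle$. Since $P$ is self-adjoint, this equals $\gamma_{i+j}$, where
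$$
\gamma_k=\langle f,P^kf\rangle=\int x^k\,\nu(dx).
$$
Here $\nu$ gives to each eigenvalue of $P$ the squared norm of the projection of $f$ on its eigenspace; the eigenvalue $1$ receives no mass. This representation is taken from \cite{Roh19}. In particular, $\gamma_0\leq1/4$ is the variance of one observation, $\gamma_1$ is the covariance between recruiter and recruit, which is positive under \textit{homophily}, and $\gamma_2\geq0$ is the covariance between two recruits of the same person. Both $\nu$ and $\gamma_k$ may depend on $n$.

\section{The bootstrap variance estimator}\label{sec:boot}

\subsection{The neighbourhood bootstrap}\label{sec:def}

Divide the recruiters into \textit{pools}. From each pool $A$, draw $|A|$ recruiters uniformly with replacement, and at each draw add the $c$ recruits of the selected person to the resample. \cite{Yau20} use a single pool of $s\ell$ recruiters when describing the method, and one pool per tree in their proof. Everything below applies to both versions. (The variant described by \citealt{Fel26}, which also adds the recruiter of each selected person, is a different procedure and is not considered here.)

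These draws yield $n-s$ values, because seeds are nobody's recruits. We complete the resample with the $s$ observed seeds. It then has size $n$ and its average $\bar Z_n^*$ has conditional mean $\bar Z_n$, two properties on which \cite{Yau20} rely. Proposition~\ref{prop:seeds} deals with leaving the seeds out. Let
$$
W_n^*=\sqrt n(\bar Z_n^*-\bar Z_n),\qquad \hat\sigma_n^2=\Var_*(W_n^*),
$$
where $\Var_*$ is the variance given the data.

For a recruiter $u$, let $S_u\in[0,c]$ be the sum of the attributes of the recruits of $u$, and let $\bar S_A$ be the average of $S_u$ over the pool $A$. We will see that $\hat\sigma_n^2$ estimates the non-random quantity
\begin{equation}\label{eq:tau}
\tau_n^2=\Big(1-\frac1r\Big)\big\{\gamma_0+(c-1)\gamma_2-\delta_n\big\},\qquad \delta_n=\frac1c\Var(\bar S_A).
\end{equation}
With a single pool, $\bar S_A$ is an average of $s$ independent variables in $[0,c]$, so $\delta_n\leq c/s\to0$.

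\subsection{Consistency of the neighbourhood bootstrap}

Let $F_n$ be the c.d.f.\ of $\bar Z_n-\mu$, and let $F_n^*$ be the c.d.f.\ of $\bar Z_n^*-\bar Z_n$ given the data.

\begin{theo}{\textbf{(Consistency).}}\label{theo:main}
In the setting of Section~\ref{sec:assum}, assume:
\begin{enumerate}
\item $\sqrt n(\bar Z_n-\mu)\xrightarrow{d}N(0,\sigma^2)$, with $0<\sigma^2<\infty$.
\end{enumerate}
If $\tau_n^2\to\sigma^2$, then
\begin{equation}\label{eq:cons}
\sup_{x\in\mathbb R}|F_n^*(x)-F_n(x)|\xrightarrow{a.s.}0.
\end{equation}
Otherwise, the event that this supremum tends to $0$ has probability zero.
\end{theo}

Theorem~1 of \cite{Yau20} claims (\ref{eq:cons}) under Condition~1 alone; that $\sigma>0$ is implicit in their use of P\'olya's theorem. Since the requirement $\tau_n^2\to\sigma^2$ is necessary, it cannot be weakened. We next work out what it means, beginning with the simplest design.

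\begin{coro}\label{coro:iid}
Under Condition~1 and independent sampling, (\ref{eq:cons}) holds if and only if $h\to\infty$.
\end{coro}

For dependent samples, consider long chains below the threshold of \cite{Roh19}, which is the threshold that \cite{Yau20} invoke for Condition~1:
\begin{enumerate}
\item[2.] \textit{$h\to\infty$, and all eigenvalues of $P$ other than $1$ lie in $[-\lambda,\lambda]$, where $\lambda$ is fixed and $c\lambda^2<1$.}
\end{enumerate}

\begin{prop}\label{prop:limits}
Under Condition~2,
$$
\sigma_n^2=\int\frac{(1+x)^2}{1-cx^2}\,\nu(dx)+o(1),\qquad
\tau_n^2=\int\{1+(c-1)x^2\}\,\nu(dx)+o(1).
$$
\end{prop}

The first expression is the variance formula of \cite{Roh19}, evaluated for complete trees.

\begin{coro}\label{coro:hom}
Under Conditions~1 and~2,
$$
\sigma^2-\tau_n^2\geq2\gamma_1+\gamma_2/6+o(1).
$$
If $\gamma_2\to0$, then (\ref{eq:cons}) holds. If $\gamma_1\geq0$ for all $n$, then (\ref{eq:cons}) holds only if $\gamma_2\to0$.
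\end{coro}

Thus, when $\gamma_1$ stays above a positive constant, the bootstrap variance is too small in the limit. The reason is familiar from the block bootstrap for time series \citep{Kun89}: blocks of fixed size, here the groups of $c$ recruits, miss the covariances between blocks.

Finally, the failure does not depend on how the seeds are treated.

\begin{prop}\label{prop:seeds}
Assume Condition~1 and $h\to\infty$. Redefine the bootstrap average as the sum over the resampled recruits only, divided by either $n$ or $n-s$. If $\tau_n^2\not\to\sigma^2$, the convergence in (\ref{eq:cons}) still has probability zero. If $\tau_n^2\to\sigma^2$, the divisor is $n-s$ and $r/\log n\to\infty$, then (\ref{eq:cons}) still holds.
\end{prop}

\section{A counterexample}\label{sec:example}

\subsection{The network and the design}

Take $c=3$ and $s=r^2$, and let $h\to\infty$. Then $n=r^3$, so $r=o(\sqrt n)$.

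Let $K$ be the $4$-regular graph on the pairs $(a,b)\in\{0,1,2,3\}\times\{0,1\}$ in which two pairs are adjacent when they differ in exactly one coordinate. Its adjacency eigenvalues are $3\pm1$ and $-1\pm1$, so its random walk has the simple eigenvalue $1$ and all other eigenvalues in $[-1/2,1/2]$. Let $H$ be a $16$-regular graph on $n^4$ nodes whose random walk has the same property. Such a graph exists for large $n$. Indeed, for every $\epsilon>0$, all but the largest adjacency eigenvalue of a random $16$-regular graph have modulus at most $2\sqrt{15}+\epsilon$, with probability tending to one \citep{Fri08}, and $2\sqrt{15}<8$. (A complete graph would serve equally well, at the price of growing degrees.)

The network $G$ has the $N=8n^4$ nodes $(a,b,y)$, with $y\in H$. Two nodes are tied when their $K$-components are adjacent and their $H$-components are adjacent. All degrees equal $64$, and so are trivially i.i.d. The simple random walk $P$ on $G$ is the tensor product of the two walks. Hence its eigenvalue $1$ is simple, so that $G$ is connected, and Condition~2 holds with $\lambda=1/2$ and $c\lambda^2=3/4$.

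Consider the two attributes
$$
z^+(a,b,y)=b,\qquad z^-(a,b,y)=(a+b)\bmod 2.
$$
Both have $\mu=\mu_0=1/2$. A recruit agrees with their recruiter with probability $3/4$ for $z^+$ and $1/4$ for $z^-$, whatever the recruiter's node. So $z^\pm-1/2$ is an eigenfunction of $P$ with eigenvalue $\pm1/2$, and $\nu$ is a mass of $1/4$ at that point. By Proposition~\ref{prop:limits},
$$
\sigma_n^2\to\frac94\ \text{ for }z^+,\qquad
\sigma_n^2\to\frac14\ \text{ for }z^-,\qquad
\tau_n^2\to\frac38\ \text{ for both}.
$$
The variable $\sqrt n(\bar Z_n-\mu)$ is a sum of $s$ independent centred terms, one for each tree, bounded by $r/\sqrt n\to0$. Condition~1 therefore holds, by Lemma~\ref{lemm:clt} of the Appendix, with $\sigma^2=9/4$ and $\sigma^2=1/4$ respectively. By Theorem~\ref{theo:main}, \textit{the conclusion (\ref{eq:cons}) fails for both attributes}.

It remains to meet the assumption on the infinite population model, which we do for $z^-$. Give the individuals i.i.d.\ Bernoulli$(1/2)$ attributes. The population average then tends to $1/2$ and has variance $1/(4N)=\sigma^2/N$, as required. Let $D$ be the absolute difference between the number of ones and $N/2$, and place the individuals on $G$ so that their attributes agree with $z^-$ at all but $D$ nodes. Given the population, the sample visits one of these nodes with probability at most $nD/N$. Now
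$$
\E(nD/N)\leq\frac{n}{2\sqrt N}\leq\frac1n,
$$
which is summable because $n$ grows geometrically in $h$. Hence $\sum_h nD/N<\infty$ for almost every sequence of populations. For such a sequence, the population average is $1/2+o(1/n)$, and by the Borel--Cantelli lemma the observed data almost surely coincide with those given by $z^-$ for all large $h$. So Condition~1 still holds with $\sigma^2=1/4$, and (\ref{eq:cons}) still fails. Every hypothesis of Theorem~1 of \cite{Yau20} is now satisfied.

Because $G$ is regular, the inverse probability weighted estimator, with weights $1/(N\pi_i)$, and the Volz--Heckathorn estimator both equal $\bar Z_n$. Corollaries~1 and~2 of that paper therefore fail as well.

\subsection{Coverage and bias of the variance estimator}

For both attributes, Lemma~\ref{lemm:clt} and Proposition~\ref{prop:var} of the Appendix show that the conditional law of $W_n^*$ tends almost surely to $N(0,\tau^2)$, with $\tau^2=3/8$. Its quantiles converge too. By Slutsky's theorem, the coverage of the $95\%$ percentile interval tends to $2\Phi\{\Phi^{-1}(0.975)\,\tau/\sigma\}-1$, where $\Phi$ is the standard normal c.d.f. Table~\ref{tab} gives the values.

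\begin{table}[ht]
\caption{Limits for the two attributes. The relative bias of the bootstrap variance is $\tau^2/\sigma^2-1$, and the nominal coverage is $95\%$.}\label{tab}
\begin{center}
\begin{tabular}{lcccc}
\toprule
Attribute & $\sigma^2$ & $\tau^2$ & Relative bias & Coverage\\
\midrule
$z^+$ & $9/4$ & $3/8$ & $-83\%$ & $58\%$\\
$z^-$ & $1/4$ & $3/8$ & $+50\%$ & $98\%$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

The example also locates the error in \cite{Yau20}. Their Proposition~1 claims that $\hat\sigma_n^2\to\sigma^2$. Its derivation treats the covariances between recruits of the same person as negligible, although they contribute the term $(c-1)\gamma_2$ in (\ref{eq:tau}). It then equates the limit of the sample variance with $\sigma^2$, although the sample variance estimates $\gamma_0$. The first step fails for $z^-$, and both fail for $z^+$.

\section{Conclusion}

A central limit theorem for the sample average does not make the neighbourhood bootstrap consistent. When such a theorem holds, the method is strongly consistent precisely when the local variance (\ref{eq:tau}) converges to the limiting variance. For long chains below the critical threshold, this is so when the covariance between recruits of the same person vanishes, and it is not so under persistent homophily. These results concern the Markov model with complete trees; they do not contradict the simulations of \cite{Yau20}, which use a fixed network sampled without replacement.

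\appendix

\section*{Appendix}

Besides L\'evy's continuity theorem and the Borel--Cantelli lemma, we use two standard results. P\'olya's theorem says that weak convergence to a continuous c.d.f.\ is equivalent to uniform convergence of the c.d.f.s. The bounded differences inequality \citep{McD89} says that if $U$ is a function of $s$ independent random elements, and replacing any one of them changes $U$ by at most $L/s$, then
\begin{equation}\label{eq:mcd}
\Prob(|U-\E U|\geq\epsilon)\leq2\exp(-2\epsilon^2s/L^2)\qquad\text{for all }\epsilon>0.
\end{equation}

\subsection*{Proof of Theorem \ref{theo:main}}

We first recall the textbook central limit theorem for bounded summands, together with its converse.

\begin{lemm}\label{lemm:clt}
Let $W_n$ be a finite sum of independent centred variables bounded in modulus by $\epsilon_n\to0$, and let $0<v<\infty$. If $\Var(W_n)\to v$, then $W_n\xrightarrow{d}N(0,v)$. Conversely, if $W_n+b_n\xrightarrow{d}N(0,v)$ for some constants $b_n$, then $\Var(W_n)\to v$.
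\end{lemm}

\noindent\textit{Proof.} Fix $t$. A summand with variance $w\leq\epsilon_n^2$ has characteristic function $1-t^2w/2+O(\epsilon_nw)=\exp\{-t^2w/2+O(\epsilon_nw)\}$, with constants that depend only on $t$. Multiplying,
$$
\E e^{itW_n}=\exp\big[-\Var(W_n)\{t^2/2+O(\epsilon_n)\}\big].
$$
L\'evy's theorem gives the first claim. For the second, take $t=1$ and compare moduli, which do not depend on $b_n$. \hfill$\square$

\begin{prop}\label{prop:var}
In the setting of Section~\ref{sec:assum}, $\hat\sigma_n^2-\tau_n^2\xrightarrow{a.s.}0$.
\end{prop}

\noindent\textit{Proof.} Let $S^*_{A,k}$ be the value of $S_u$ at the $k$th draw from pool $A$. The seeds cancel in $\bar Z_n^*-\bar Z_n$, so
\begin{equation}\label{eq:sum}
W_n^*=\frac1{\sqrt n}\sum_A\sum_{k=1}^{|A|}(S^*_{A,k}-\bar S_A).
\end{equation}
Given the data, these terms are independent and centred. Therefore
$$
\hat\sigma_n^2=\frac1n\Big(\sum_uS_u^2-\sum_A|A|\,\bar S_A^2\Big),
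$$
where $u$ runs over the $s\ell$ recruiters. As $S_u$ and $\bar S_A$ have the same mean, $\E\hat\sigma_n^2=(\ell/r)\{\Var(S_u)-\Var(\bar S_A)\}$. This equals $\tau_n^2$, because $\Var(S_u)=c\gamma_0+c(c-1)\gamma_2$ and $c\ell=r-1$.

Replacing one tree alters at most $\ell$ of the numbers $S_u\in[0,c]$, all in the same pool $A$. It changes $\sum_uS_u^2$ by at most $c^2\ell$. It changes $\bar S_A$ by at most $c\ell/|A|$, and hence $|A|\bar S_A^2$ by at most $2c^2\ell$. So $\hat\sigma_n^2$ changes by at most $3c^2\ell/n\leq3c/s$, and (\ref{eq:mcd}) gives
$$
\Prob(|\hat\sigma_n^2-\tau_n^2|\geq\epsilon)\leq2\exp\{-2\epsilon^2s/(9c^2)\}.
$$
Since $s=n/r\geq\sqrt n$ for large $n$, these bounds are summable, and the Borel--Cantelli lemma applies. \hfill$\square$

\medskip
To prove the theorem, fix a realization of the sequence of samples. Rescaling both variables by $\sqrt n$ leaves the supremum in (\ref{eq:cons}) unchanged, so
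\begin{equation}\label{eq:equiv}
\sup_x|F_n^*(x)-F_n(x)|\to0
\iff W_n^*\xrightarrow{d}N(0,\sigma^2)
\iff \hat\sigma_n^2\to\sigma^2.
\end{equation}
The first equivalence follows from Condition~1 and P\'olya's theorem. The second is Lemma~\ref{lemm:clt} applied to (\ref{eq:sum}), whose terms are bounded by $c/\sqrt n$. By Proposition~\ref{prop:var}, for almost every realization the last statement is equivalent to $\tau_n^2\to\sigma^2$. \hfill$\square$

\subsection*{Proof of Proposition \ref{prop:limits}}

Let $T$ be the sum of the attributes in one tree, so that $\sigma_n^2=\Var(T)/r$. Say that an ordered pair of participants in this tree, possibly equal, has type $(i,j)$ if they lie $i$ and $j$ waves below their last common ancestor. Put $k=\max(i,j)$ and $m=\min(i,j)$.

The number of participants with at least $k$ waves below them is $1+c+\dots+c^{h-k}$ if $k\leq h$, and $0$ otherwise. Write it as $rc^{-k}p_k$; then $0\leq p_k\leq1$, and $p_k\to1$ as $h\to\infty$. Each of these participants is the last common ancestor of $c^kw_m$ pairs of type $(i,j)$, where $w_0=1$ and $w_m=(c-1)c^{m-1}$ for $m\geq1$. Hence
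$$
\sigma_n^2=\sum_{i,j\geq0}p_k\,w_m\,\gamma_{i+j}.
$$
For $|x|\leq\lambda$, using $i+j=2m+|i-j|$, we have the absolutely convergent sum
$$
\sum_{i,j\geq0}w_mx^{i+j}
=\sum_{m\geq0}w_mx^{2m}\sum_{e\in\mathbb Z}x^{|e|}
=\frac{1-x^2}{1-cx^2}\cdot\frac{1+x}{1-x}
=\frac{(1+x)^2}{1-cx^2}.
$$
Since $|\gamma_{i+j}|\leq\lambda^{i+j}$, replacing every $p_k$ by $1$ changes $\sigma_n^2$ by at most $\sum_{i,j}(1-p_k)w_m\lambda^{i+j}$, which tends to $0$ by dominated convergence. Integrating the last display against $\nu$ gives the first formula, and shows that $\sigma_n^2$ is bounded.

For the second formula it suffices, by (\ref{eq:tau}), to show that $\delta_n\to0$. For a single pool this was noted in Section~\ref{sec:def}. With one pool per tree, $\ell\bar S_A$ is $T$ minus the attribute of the seed, so $\Var(\bar S_A)\leq2(r\sigma_n^2+\gamma_0)/\ell^2\to0$. \hfill$\square$

\subsection*{Proofs of Corollaries \ref{coro:iid} and \ref{coro:hom}}

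The variable $\sqrt n(\bar Z_n-\mu_0)$ is a sum of $s$ independent centred terms bounded by $r/\sqrt n\to0$, and it differs from $\sqrt n(\bar Z_n-\mu)$ by a constant. By Lemma~\ref{lemm:clt}, Condition~1 thus implies $\sigma_n^2\to\sigma^2$.

Under independent sampling, $\sigma_n^2=\gamma_0$ and $\tau_n^2=(1-1/r)(1-1/|A|)\gamma_0$, with $|A|\geq\ell$. So $\tau_n^2\to\sigma^2$ exactly when $h\to\infty$, which proves Corollary~\ref{coro:iid}.

Under Condition~2, subtracting the two formulas of Proposition~\ref{prop:limits} gives
$$
\sigma^2-\tau_n^2=2\gamma_1+\int\frac{q(x)}{1-cx^2}\,x^2\,\nu(dx)+o(1),
\qquad q(x)=2+2cx+c(c-1)x^2.
$$
For $c\geq3$, the minimum of $q$ is $(c-2)/(c-1)\geq1/2$. For $c=2$ and $|x|<1/\sqrt2$, we have $q(x)=2(1+x)^2>1/6$. The integral therefore lies between $\gamma_2/6$ and $C\gamma_2$, where $C$ depends only on $c$ and $\lambda$. The lower bound gives the inequality of Corollary~\ref{coro:hom} and, with Theorem~\ref{theo:main}, its last claim. If $\gamma_2\to0$, then also $\gamma_1\to0$, because $\gamma_1^2\leq\gamma_0\gamma_2$. In that case $\tau_n^2\to\sigma^2$, and (\ref{eq:cons}) holds. \hfill$\square$

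\subsection*{Proof of Proposition \ref{prop:seeds}}

Let $\bar Z^{(0)}$ be the average over the seeds. Leaving them out replaces $W_n^*$ by $a_nW_n^*+B_n$. For the divisor $n$, we have $a_n=1$ and $B_n=-s\bar Z^{(0)}/\sqrt n$. For the divisor $n-s$,
$$
a_n=\frac r{r-1},\qquad B_n=\frac{\sqrt n}{r-1}\,(\bar Z_n-\bar Z^{(0)}).
$$
In both cases $a_n\to1$, and $B_n$ is constant given the data. By Lemma~\ref{lemm:clt}, the implications from left to right in (\ref{eq:equiv}) remain valid for the new statistic, and Proposition~\ref{prop:var} gives the first claim.

The reverse implications remain valid when $B_n\to0$. For the divisor $n-s$, we have $\E B_n=0$, and (\ref{eq:mcd}) applies with $L=2\sqrt n/(r-1)$. It gives
$$
\Prob(|B_n|\geq\epsilon)\leq2\exp\{-\epsilon^2(r-1)^2/(2r)\},
$$
which is summable when $r/\log n\to\infty$. Hence $B_n\xrightarrow{a.s.}0$, and the second claim follows. \hfill$\square$

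\end{document}
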